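# The Price of Order in Group Repartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A revision of the groups in a structured sparse model can be carried out one feature at a time. These moves commute, so every order ends at the same optimum. We ask whether every order has the same cost, when the model must meet the optimality conditions to tolerance $\varepsilon$ after each move and we count the weights that are rewritten. For smooth, strongly convex losses with $\ell_{p,1}$ penalties, we determine the worst-case cost up to absolute constants. For the group Lasso with groups of size at most $m$ and condition number $\kappa$, a set of $K$ moves costs $\Theta(\kappa m\varepsilon^{-2}K\log^2K)$ in a prescribed order and $\Theta(\kappa m\varepsilon^{-2}K)$ in a random order. Thresholded block descent attains both bounds in every dimension. The lower bounds hold for least squares and apply to every method, even one that knows all moves in advance. If the exact optimum is followed instead, reordering need not help: there is a loss on which every order pays the factor $\log^2K$.

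## 1 Introduction

Group-sparse penalties select features in blocks [Yuan and Lin, 2006], and the blocks are a modelling choice that may be revised after training. Li [2026] proposed to adapt the trained model to such a revision. That work factors a change of partition into primitives, chiefly the move of one feature to another group, and derives a continuation equation for each. Since the primitives commute, a change made of $K$ of them can be pictured as a $K$-dimensional cube, whose monotone edge paths all join the same two optima.

This picture leaves the cost of a path undetermined. Suppose the model stays in use while the moves are applied, so that it must be nearly optimal for every intermediate partition. *How many weights must be rewritten per move, and does the answer depend on the order of the moves?*

A single move alters two groups, but correlations spread its effect over all $d$ weights. Effects that are individually below the tolerance accumulate, and a later move can release them together. An admissible model can also lie above the minimum by an amount proportional to $d$. A standard convergence bound, applied after each move, therefore gives a cost per move proportional to $d$.

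**Our Contributions.** Let $q$ be the conjugate exponent of $p>1$ and put $\rho=m^{\max\{1,2/q\}}$, so that $\rho=m$ for the group Lasso. We prove the following worst-case bounds, with absolute implied constants.

| Quantity | Prescribed order | Random or best order |
|---|---|---|
| Weights rewritten to stay $\varepsilon$-optimal | $\Theta(\kappa\rho\,\varepsilon^{-2}K\log^2K)$ | $\Theta(\kappa\rho\,\varepsilon^{-2}K)$ |
| Swings of size $\eta$ in the exact optimum | $\Theta(\rho\,\eta^{-2}K\log^2K)$ | $\Theta(\rho\,\eta^{-2}K\log^2K)$ |

First, the upper-left entry extends to arbitrary streams of primitives, where the optimal amortized cost in high dimension is $\Theta(\kappa\rho\varepsilon^{-2}\log^2d)$. Second, shuffling the moves removes the logarithms, even when many moves share a group. All intermediate partitions are then served for a constant times the worst-case cost of serving only the last. Third, this gain depends on having a tolerance. The exact optimum can pay $\log^2K$ along every edge path, and also along the diagonal path of Li [2026]. It never does so along the linear interpolation of the two penalties.

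**Related Works.** Li [2026] measures speedups experimentally, proves no bound on the work, and leaves streaming repartitioning open. We know of no earlier analysis of how the order of primitives affects the cost.

The closest algorithmic results concern other problems. Zhang, Lofgren and Goel [2016] maintain personalized PageRank by pushing residuals that exceed a threshold. They obtain constant amortized cost for a random source or target, on undirected graphs or under random edge arrivals. Lofgren [2014] shows that adversarial arrivals can be costlier for Monte Carlo PageRank. These analyses use the conservation of probability mass, which has no counterpart for a general design. Robust interior point methods maintain entrywise approximations of slowly moving vectors [Cohen, Lee and Song, 2019], for instance by a dyadic refresh rule [Lee and Vempala, 2021, §3.2]. That rule takes the moving vector as input. Here the optimum is unknown, and entrywise accuracy would not give a dimension-free bound on the residual. Work on time-varying optimization bounds the regret of coordinate methods [Lin, Shames and Nešić, 2022] or derives locality from block diagonal dominance [Hamam and Romberg, 2021]. Our bounds assume neither diagonal dominance nor bounded weights. Without a tolerance, even the Lasso path can have exponentially many events [Mairal and Yu, 2012].

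Several of our tools are classical. The factor $\log^2K$ is that of the Rademacher–Menshov theorem, and our hard instances use a Hilbert matrix, as in the standard proofs of its sharpness [Kashin and Saakyan, 1989]. Theorem 3.4(i) applies its variational form [Lewko and Lewko, 2012]. Theorem 3.3 is a nonlinear analogue of the rearrangement theorem of Garsia [1964], with a different proof. We count work through an energy balance, as for rate-independent systems [Mielke and Roubíček, 2015], and estimate it by the subdivision argument of Young [1936].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $w_b$ for the restriction of $w$ to $b$, and $\mathbf 1_A$ for the indicator vector of $A$. Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. The letters $c,C$ without subscripts denote positive absolute constants.

**Setup.** A *state* $S$ is a partition of $[d]$ into blocks $b$ with coefficients $c_b\ge0$. An unpenalized feature is a singleton with coefficient zero. The objective is
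$$F_S=f+R_S,\qquad R_S(w)=\lambda\sum_{b}c_b\|w_b\|_p .$$

**Assumption 2.1.** *The loss $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Every state has $|b|\le m$ and $c_b\le m^{1/q}$ for all its blocks.*

We write $w^\star_S$ for the minimizer of $F_S$.

### 2.1 Edits & Transitions

An *edit* replaces at most two weighted blocks by at most two weighted blocks on the same features. Each of the four primitives of Li [2026] is an edit. So are a merge, a split, and a move combined with the resetting of both coefficients.

**Definition 2.2 (Transition).** *Let $(b_g)$ and $(b'_g)$ be partitions of $[d]$ with common labels, where groups may be empty and label $0$ is unpenalized. The* moves *of this transition are the $K$ features whose labels differ. For a set $A$ of moves, the state $S_A$ gives the features in $A$ their new labels and all others their old labels. Each penalized group $b$ has coefficient $|b|^{1/q}$. The transition has* width $m$ *if $|b_g\cup b'_g|\le m$ for all $g\neq0$.*

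Every order of the moves gives a sequence of $K$ edits, and all $K!$ sequences have the same endpoints.

### 2.2 Cost Model

We measure optimality by the proximal residual [Nesterov, 2013],
$$r_S(w)=L\big(w-\operatorname{prox}_{R_S/L}(w-\nabla f(w)/L)\big).$$

**Definition 2.3 (Schedule).** *For $0<\varepsilon\le1$, a vector $w$ is* $\varepsilon$-optimal *for $S$ if $\|r_S(w)_b\|\le\varepsilon\lambda\sqrt{|b|}$ for every block $b$. A* schedule *for states $S_0,\dots,S_K$ is a sequence $w^0,\dots,w^K$ with $w^0=w^\star_{S_0}$ and each $w^k$ $\varepsilon$-optimal for $S_k$. Its* cost *is $\sum_{k=1}^K|\{i:w^k_i\ne w^{k-1}_i\}|$.*

The proximal map is nonexpansive, so $\|r_S(w)_b\|$ is at most the distance from $0$ to the subdifferential of $F_S$ on $b$. Our lower bounds therefore also apply when the tolerance is placed on that distance.

## 3 Theory

The upper bounds hold for all $p\in[1,\infty]$. In the lower bounds we assume
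$$p>1,\qquad m\ge2,\qquad \kappa\ge4,\qquad K\ge12,\qquad 0<\varepsilon,\eta\le1/20 .$$
For $p=1$, regrouping the penalized features does not change the penalty.

### 3.1 Prescribed Orders

**Theorem 3.1 (Amortized Cost).** *For every sequence of $K$ edits, Algorithm 1 computes online a schedule of cost at most*
$$132\,\kappa\rho\,\varepsilon^{-2}K\,\big(4+\log_2\min\{K,d\}\big)^2 .$$

The edits may be chosen adaptively, and a feature may move many times. The next result shows that no factor in this bound can be reduced.

**Theorem 3.2 (Every Order Has a Hard Instance).** *There is a transition of width $m$, with $K$ moves acting on disjoint groups, that has the following property. For every order of the moves there is a least-squares loss satisfying Assumption 2.1 for which at least*
$$c\,\kappa\rho\,\varepsilon^{-2}K\log^2K$$
*features vanish in both the first and the last optimum, yet become nonzero in every schedule.*

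*Moreover, in every dimension $d\ge\max\{C,(\kappa\rho/\varepsilon^2)^2\}$, some least-squares loss and some sequence of $K$ edits force a cost of at least $c\,\kappa\rho\,\varepsilon^{-2}K\log^2\min\{K,d\}$.*

The features counted in the first part never move, and neither endpoint selects them. They are selected only because of the route.

### 3.2 Random Orders

Theorem 3.2 rules out every deterministic rule that orders the moves by looking only at the two partitions. A random order does better without looking at the data.

**Theorem 3.3 (Shuffling Is Optimal).** *Apply the $K$ moves of any transition of width $m$ in uniformly random order. The expected cost of Algorithm 1 is at most $C\kappa\rho\,\varepsilon^{-2}K$.*

*Conversely, for some transition and least-squares loss, every $\varepsilon$-optimal point of the last state differs from the first optimum in at least $c\,\kappa\rho\,\varepsilon^{-2}K$ coordinates.*

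### 3.3 Exact Dynamics

A continuation method follows the optimum itself. An *$\eta$-swing* of a feature is a time interval between whose endpoints its weight changes by at least $\eta\lambda/\mu$. The *swing count* of a path is the sum, over features, of the largest number of $\eta$-swings with disjoint interiors. Any method that tracks the path with entrywise error below $\eta\lambda/(2\mu)$ rewrites at least that many weights.

**Theorem 3.4 (No Order Helps the Exact Optimum).**

*(i) Along any $K$ edits, the swing count of the optimum is at most $C\rho\,\eta^{-2}K\log^2(2K)$.*

*(ii) There are a transition of width $m$ with $K$ moves and a loss with $\kappa=4$ for which the swing count is at least $c\rho\,\eta^{-2}K\log^2K$ in each of the $K!$ orders.*

The proof of (ii) produces that many distinct swinging features. By Theorem 3.3 with $\varepsilon=\eta$, Algorithm 1 in random order touches only an $O(1/\log^2K)$ fraction of them in expectation.

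One can also leave the edges of the cube. The *diagonal* of Li [2026, §3.4 and Appendix A] advances all primitives together. It minimizes, for $\theta\in[0,1]$,
$$f(w)+\lambda\sum_{g\ne0}\big((1-\theta)|b_g|^{1/q}+\theta|b'_g|^{1/q}\big)\,\big\|\big(w_{b_g\cap b'_g},\,(1-\theta)w_{b_g\setminus b'_g},\,\theta w_{b'_g\setminus b_g}\big)\big\|_p .$$
The *blend* minimizes $f+(1-\theta)R_{S_0}+\theta R_{S_K}$ instead.

**Proposition 3.5 (Continuous Routes).**

*(i) The swing count of the blend is at most $8\rho\,\eta^{-2}K$.*

*(ii) For $1<p<\infty$, the swing count of the diagonal is at least $c\,m\,\eta^{-2}K\log^2K$ for some transition of width $m$ and some least-squares loss with $\kappa=4$.*

The diagonal is vulnerable because a move takes effect at a time set by the size of the moved weight. The data can thus impose a bad order on moves that are nominally simultaneous.

## 4 Algorithmic Solution

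The method is block proximal descent [Tseng and Yun, 2009], warm-started and restricted to blocks that violate the tolerance.

> **Algorithm 1: Thresholded Block Descent**
>
> **Input:** the optimum $w=w^\star_{S_0}$ and a tolerance $\varepsilon$.
>
> For $k=1,2,\dots$:
> 1. Receive the state $S_k$.
> 2. While some block $b$ of $S_k$ has $\|r_{S_k}(w)_b\|>\varepsilon\lambda\sqrt{|b|}$, set $w_b\leftarrow w_b-r_{S_k}(w)_b/L$.
> 3. Output $w^k=w$.

The violating block may be selected by any rule that depends only on the past. The *work* of the algorithm is the sum of $|b|$ over all block updates. It is at least the cost, and the upper bounds of Theorems 3.1 and 3.3 are proved for the work.

For least squares with $p=2$ and a stored Gram matrix, updating $b$, refreshing the gradient and retesting all blocks takes time $O(d|b|)$. The amortized time per edit is then $O(\kappa m\varepsilon^{-2}d\log^2d)$. By comparison, one gradient computed afresh from a dense Gram matrix takes time of order $d^2$.

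# Appendix

## A Basic Estimates

Replacing $f(w)$ by $(\mu/\lambda^2)f(\lambda w/\mu)$, we assume in all proofs that $\lambda=\mu=1$ and $L=\kappa$. We abbreviate $F_{S_k},R_{S_k},r_{S_k}$ to $F_k,R_k,r_k$. For a vector $v$ with at most $m$ entries, Hölder's inequality gives
$$m^{1/q}\|v\|_p\le\sqrt\rho\,\|v\|. \tag{1}$$

We use two standard properties of the residual:
$$r_S(w)-\nabla f(w)\in\partial R_S\big(w-r_S(w)/\kappa\big), \tag{2}$$
$$\langle r_S(w)-r_S(v),w-v\rangle\ge\|w-v\|^2. \tag{3}$$
The first is the optimality condition of the proximal map. The second holds because $w\mapsto w-\nabla f(w)/\kappa$ is $(1-1/\kappa)$-Lipschitz and the proximal map is nonexpansive.

By (2) and smoothness, an update of block $b$ with residual $r_b$ lowers the current objective by some $\delta\ge\|r_b\|^2/(2\kappa)$. Since $\|r_b\|>\varepsilon\sqrt{|b|}$,
$$|b|\le2\kappa\varepsilon^{-2}\delta,\qquad \varepsilon\sqrt{|b|}\;\|r_b/\kappa\|\le2\delta. \tag{4}$$
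In particular, each inner loop terminates. Define
$$E(s,t)=\sum_{k=s+1}^t\big[F_k(w^{k-1})-F_k(w^k)\big],\qquad J(s,t)=F_t(w^s)-F_t(w^t),$$
and let $E=E(0,K)$. By (4),
$$\text{work}\le2\kappa\varepsilon^{-2}E. \tag{5}$$

For $s\le t$, put $n_{s,t}=\min\{2(t-s),d\}$ and $\Lambda_{s,t}=2\sqrt{\rho\, n_{s,t}}$. Then $\Lambda_{s,t}^2\le8\rho(t-s)$.

**Lemma A.1.** *The function $R_t-R_s$ is $\Lambda_{s,t}$-Lipschitz, and $\|r_t(w)-r_s(w)\|\le\Lambda_{s,t}$ for all $w$. The iterates of Algorithm 1 satisfy*
$$\|w^t-w^s\|^2\le8E(s,t)+32\rho(t-s),\qquad J(0,t)\le4\rho t. \tag{6}$$

*Proof.* Let $T$ be the union of the blocks of $S_s$ that are replaced during edits $s+1,\dots,t$. The weighted blocks outside $T$ stay fixed throughout. The set $T$ is a union of at most $n_{s,t}$ blocks of $S_s$, and also of at most $n_{s,t}$ blocks of $S_t$. By (1) and Cauchy–Schwarz, the parts of $R_s$ and $R_t$ on $T$ are each $\sqrt{\rho n_{s,t}}$-Lipschitz. This gives the first claim. The two residuals agree outside $T$, so (2) gives the second.

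Let $\Delta=w^t-w^s$ and $\Lambda=\Lambda_{s,t}$. By (3) and the second claim,
$$\|\Delta\|^2\le\langle r_t(w^t)-r_s(w^s),\Delta\rangle+\Lambda\|\Delta\| .$$
The coordinates in $T$ contribute at most $2\varepsilon\sqrt{|T|}\,\|\Delta\|\le\Lambda\|\Delta\|$ to the inner product, since $|T|\le\rho n_{s,t}$. A block $b$ outside $T$ contributes at most $2\varepsilon\sqrt{|b|}\,\|\Delta_b\|$, and $\Delta_b$ is the sum of the updates made to $b$. By (4), these blocks contribute at most $4E(s,t)$ in total. Hence
$$\|\Delta\|^2\le4E(s,t)+2\Lambda\|\Delta\|\le4E(s,t)+2\Lambda^2+\tfrac12\|\Delta\|^2,$$
which gives the first inequality in (6).

For $s=0$, strong convexity gives $F_0(w^0)-F_0(w^t)\le-\frac12\|\Delta\|^2$. Therefore $J(0,t)\le\Lambda\|\Delta\|-\frac12\|\Delta\|^2\le\Lambda^2/2\le4\rho t$. ∎

## B Limitations

The results are theoretical and require strong convexity, so a rank-deficient design needs a ridge term. The bounds are amortized, and one edit may be expensive. They improve on rewriting the whole model after each edit only when $\kappa\rho\varepsilon^{-2}$ is small compared with $d$. The hard instances use large weights on the groups that change.

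**Future work.** The loss in Theorem 3.4(ii) is not quadratic. We do not know whether, for least squares, some order always gives the exact optimum a swing count linear in $K$.

## C Proof of Theorem 3.1

Append trivial edits until the length is $N=2^\nu<2K$. This does not change $E$. For $s<u<t$, direct cancellation and Lemma A.1 give
$$J(s,u)+J(u,t)-J(s,t)=(R_t-R_u)(w^u)-(R_t-R_u)(w^s)\le\Lambda_{u,t}\|w^u-w^s\| . \tag{7}$$
Sum (7) over all dyadic intervals $[s,t]\subseteq[0,N]$ of length at least two, with $u$ the midpoint. The left sides telescope to $\sum_kJ(k-1,k)-J(0,N)=E-J(0,N)$.

There are $N/2^j$ intervals of length $2^j$. Their left halves are disjoint and have total length $N/2$. By Cauchy–Schwarz and (6), their right sides sum to at most
$$2\sqrt{\rho\min\{2^j,d\}}\;\sqrt{N/2^j}\;\sqrt{8E+16\rho N}.$$
Put $\ell=4+\log_2\min\{K,d\}$. Then $\sum_{j=1}^\nu\min\{1,\sqrt{d/2^j}\}\le\ell$, so
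$$E\le4\rho N+2\ell\sqrt{8\rho N}\sqrt{E+2\rho N}\le4\rho N+16\ell^2\rho N+\tfrac12(E+2\rho N).$$
Thus $E\le(10+32\ell^2)\rho N\le66\,\ell^2\rho K$, and (5) completes the proof. ∎

## D Proof of Theorem 3.2

### D.1 Encoding a Matrix in a Transition

**Lemma D.1.** *Let $M\in\mathbb R^{n\times K}$ have operator norm at most $1$ and rows of $\ell_1$-norm at most $2\tau$, where $\tau\ge1/2$. There are a transition of width $m$ with moves indexed by $[K]$, a least-squares loss, and a number $\vartheta>0$ with the following properties. Each row has $P=\Theta(\kappa\rho\tau^2\varepsilon^{-2})$ features of its own, called* witnesses, *and $d=mK+nP$. For every $A\subseteq[K]$ and every witness of row $i$:*

*(a) If $(M\mathbf 1_A)_i=\tau$, its weight exceeds $\vartheta$ at every $\varepsilon$-optimal point of $S_A$.*

*(b) If $(M\mathbf 1_A)_i=0$, its weight is at most $\vartheta$ at every $\varepsilon$-optimal point of $S_A$, and is zero at the optimum.*

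*Proof.* **The transition.** Each witness is a singleton group that never changes. Move $j$ acts on its own $m$ features $x^{(j)}\in\mathbb R^m$. It takes the last of them from a singleton group into the group formed by the other $m-1$. The penalties before and after are
$$\omega^-(x)=(m-1)^{1/q}\|x_{[m-1]}\|_p+|x_m|,\qquad\omega^+(x)=m^{1/q}\|x\|_p .$$

There is a point $\bar x$ near which both are continuously differentiable, and at which their gradients $z^\pm$ satisfy
$$\sigma:=\|z^--z^+\|\ge\sqrt\rho/2 .$$
For $p<\infty$, take $\bar x=(1,\dots,1,\beta)$ with $\beta$ large. Then $z^-=(1,\dots,1)$ and $z^+\to(0,\dots,0,m^{1/q})$, so $\sigma^2\to m-1+(m^{1/q}-1)^2\ge\rho/2$. For $p=\infty$, take $\bar x=(1,2,\dots,m)$, which gives $\sigma^2=2(m-1)^2\ge\rho/2$. In both cases $\sigma\le3\sqrt\rho$ by (1).

**The loss.** Put
$$v=\frac{z^--z^+}{\sigma},\qquad\gamma=\sqrt{\kappa/8},\qquad P=\Big\lfloor\Big(\frac{\gamma\sigma\tau}{5\varepsilon}\Big)^2\Big\rfloor,\qquad Y=\frac{\gamma\sigma\tau}{\sqrt P}.$$
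Our assumptions give $\gamma\sigma\tau\ge1/4\ge5\varepsilon$. Hence $P\ge1$, $P$ has the stated order, and $Y\ge5\varepsilon$. Let $Q$ consist of $P$ copies of each row of $M/\sqrt P$. Then $Q^\top Q=M^\top M$, so $\|Q\|\le1$.

Let $o\in\mathbb R^{nP}$ hold the witnesses. For a large $B$ to be chosen, write $x^{(j)}=B\bar x+a_jv+y^{(j)}$ with $y^{(j)}\perp v$, and define
$$f(w)=\|a-\gamma Q^\top o\|^2+\frac\kappa4\|o\|^2+\sum_j\Big(\frac12\|y^{(j)}\|^2-\langle z^-,x^{(j)}\rangle\Big)-(1-\varepsilon)\langle\mathbf 1,o\rangle. \tag{8}$$
The Hessian form in $(a,o)$ is $2\|a-\gamma Q^\top o\|^2+\frac\kappa2\|o\|^2$. It lies between $\|a\|^2+\frac\kappa4\|o\|^2$ and $4\|a\|^2+\kappa\|o\|^2$. So the Hessian of $f$ has spectrum in $[1,\kappa]$, and $f$ is a least-squares loss up to an additive constant. The optimum of $S_\varnothing$ is $w^0=(B\bar x,\dots,B\bar x,0)$.

With $\xi=2(a-\gamma Q^\top o)$ and $u=\gamma Q\xi$, we have
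$$\langle\nabla_{x^{(j)}}f,v\rangle=\xi_j-\langle z^-,v\rangle,\qquad\nabla_of+\mathbf 1=\varepsilon\mathbf 1+\tfrac\kappa2o-u. \tag{9}$$

**The moving groups.** Let $w$ be $\varepsilon$-optimal for $S_A$, with residual $r$. By (1) and (2), $\|\nabla f(w)\|\le2\sqrt{\rho d}$ and $\|\nabla f(w^0)\|\le\sqrt{\rho d}$. By strong convexity, $w-r/\kappa$ lies within $4\sqrt{\rho d}$ of $w^0$, whatever the value of $B$.

The gradients of $\omega^\pm$ are homogeneous of degree zero and continuous at $\bar x$. Hence the penalty gradient on $x^{(j)}$ at $w-r/\kappa$ equals $z^--\sigma\mathbf 1_A(j)v$ up to an error of norm at most $\delta_B$. Here $\delta_B\to0$ as $B\to\infty$, uniformly in $j$, $A$ and $w$. The residual on $x^{(j)}$ has norm at most $\varepsilon\sqrt m\le\sigma/10$. Choose $B$ so that $\delta_B\le\sigma/40$. Then (2) and (9) give
$$\|\xi-\sigma\mathbf 1_A\|_\infty\le\sigma/8. \tag{10}$$

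**The witnesses.** Fix a witness $l$ of row $i$ and let $h=\partial f/\partial o_l$. Soft thresholding shows that its residual is $\max\{h-1,\min\{\kappa o_l,h+1\}\}$. This lies in $[-\varepsilon,\varepsilon]$, so $h+1\ge-\varepsilon$ and $\min\{\kappa o_l,h+1\}\le\varepsilon$. By (9),
$$u_l-2\varepsilon\le\tfrac\kappa2o_l\le\max\{\varepsilon/2,\,u_l\}.$$
By (10), $u_l$ is within $Y/4$ of $Y(M\mathbf 1_A)_i/\tau$. In case (a) we get $\frac\kappa2o_l\ge3Y/4-2\varepsilon>Y/4$. In case (b) we get $\frac\kappa2o_l\le Y/4$. Take $\vartheta=Y/(2\kappa)$.

At the exact optimum, (10) holds with $\delta_B$ in place of $\sigma/8$. For large $B$, case (b) then has $|u_l|<\varepsilon$. A positive $o_l$ would require $h=-1$, hence $\frac\kappa2o_l=u_l-\varepsilon<0$. A negative $o_l$ would require $h=1$, hence $\frac\kappa2o_l=u_l+2-\varepsilon>0$. So $o_l=0$. ∎

### D.2 The Hard Order

The moves in Lemma D.1 are interchangeable, so we may number them in the prescribed order. Let $n=\lfloor K/3\rfloor\ge4$. For rows $i=n+1,\dots,2n$ and columns $j\in[K]$, set
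$$M_{ij}=\begin{cases}\dfrac1{4(i-j)},&1\le|i-j|\le n,\\[4pt]0,&\text{otherwise,}\end{cases}\qquad\quad\tau=\frac14\sum_{s=1}^n\frac1s\ \ge\frac12 . \tag{11}$$
This is a submatrix of a convolution on $\ell_2(\mathbb Z)$ whose symbol has modulus $\frac12\big|\sum_{s\le n}\sin(sx)/s\big|$. These sine sums are bounded in modulus by $\int_0^\pi\frac{\sin t}{t}\,dt<2$ [Gronwall, 1912], so $\|M\|\le1$.

Each row has $\ell_1$-norm $2\tau$ and sum zero, and $(M\mathbf 1_{[i]})_i=\tau$. By Lemma D.1, all
$$nP=\Theta(\kappa\rho\varepsilon^{-2}K\log^2K)$$
witnesses vanish at both end optima. Those of row $i$ are positive after move $i$ in every schedule. This proves the first part.

For the second part, use this instance with $K_0=\min\{K,\lfloor d^{1/3}\rfloor\}$ moves. Its dimension is $O(d^{5/6}\log^2d)$, which is at most $d$ for large $d$. Fill the remaining coordinates with singletons of loss $w_i^2/2$. Apply the $K_0$ moves, undo them, and repeat. The first $K$ edits contain at least $K/(3K_0)$ complete forward passes. During each of them every witness crosses $\vartheta$, by (a) and (b). Since $\log K_0\ge c\log\min\{K,d\}$, the bound follows. ∎

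## E Proof of Theorem 3.3

The converse is Lemma D.1 with $M=I$ and $\tau=1$. For the upper bound, we show that averaging over the next move makes its effect small.

### E.1 The Average Effect of a Move

For a set $A$ of moves and a move $j\notin A$, let $D_{A,j}=R_{S_{A\cup\{j\}}}-R_{S_A}$. Sums over $j\notin A$ range over moves.

**Lemma E.1.** *For every $\bar w\in\mathbb R^d$ there are numbers $Z(A)\ge0$ such that, for all $A$ and all $w$,*
$$\sum_{j\notin A}\big[D_{A,j}(w)-D_{A,j}(\bar w)\big]\le4\sqrt\rho\,\Big(\sqrt{K-|A|}+Z(A)\Big)\|w-\bar w\| . \tag{12}$$
*If $A$ is a uniformly random set of $k$ moves, then $\mathbb E\,Z(A)^2\le2K(K-k)/(k+1)$.*

*Proof.* The numbers $Z(A)$ will not depend on $p$, so by continuity we may assume $1<p<\infty$. Put $\Delta=w-\bar w$ and $\alpha_n=n^{1/q}$. Concavity gives $0\le\alpha_n-\alpha_{n-1}\le\alpha_n/n$.

Fix a penalized label $g$. Let $b$ be its group in $S_A$ and let $n=|b|$. Let $O\subseteq b$ be the features still to leave it, $U$ those still to enter it, and $V\subseteq b$ those that have already entered it. We bound the effects of departures and arrivals on this group's penalty separately.

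**Departures.** Their contribution to $\sum_jD_{A,j}(w)$ is
$$-\alpha_{n-1}\Phi(w_b)-|O|(\alpha_n-\alpha_{n-1})\|w_b\|_p,\qquad\Phi(v)=\sum_{j\in O}\big(\|v\|_p-\|v_{b\setminus j}\|_p\big).$$
The first term vanishes if $n=1$. If $n\ge2$, then $\Phi$ is $2$-Lipschitz for $\|\cdot\|_p$. To see this, take $v$ with no zero entry, and let $z=\nabla\|v\|_p$ and $t_j=|z_j|^q$, so that $\sum_{j\in b}t_j=1$. Extending restrictions by zero,
$$\nabla\Phi(v)=z_O-\sum_{j\in O}\big((1-t_j)^{-1/q}-1\big)z_{b\setminus j}.$$
The $j$th summand has $\ell_q$-norm $1-(1-t_j)^{1/q}\le t_j$. Thus $\|\nabla\Phi(v)\|_q\le2$, and the claim follows by continuity.

By (1), the contribution changes by at most $3\sqrt\rho\,\|\Delta_b\|$ between $\bar w$ and $w$. At most $K-|A|$ groups have $O\ne\varnothing$. So departures add at most
$$3\sqrt{\rho(K-|A|)}\;\|\Delta\| \tag{13}$$
to the left side of (12).

**Arrivals.** The set $U\cup V=b'_g\setminus b_g$ does not depend on $A$. List it by decreasing $|\bar w_j|$, breaking ties by index. The elements of $V$ cut this list into runs of elements of $U$, possibly empty. Let $N_0$ be the length of the initial run, and $N_i$ the length of the run following $i\in V$. Define
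$$Z_g^2=N_0^2+\sum_{i\in V}N_i^2,\qquad Z(A)^2=\sum_gZ_g^2 .$$

Assume $U\neq\varnothing$, so that $n+1\le m$. Put $x=\|w_b\|_p$, $\bar x=\|\bar w_b\|_p$ and $\phi(x,y)=(x^p+y^p)^{1/p}-x$. The contribution of arrivals to $\sum_jD_{A,j}(w)$ is
$$\alpha_{n+1}\sum_{j\in U}\phi(x,|w_j|)+|U|(\alpha_{n+1}-\alpha_n)\,x . \tag{14}$$
There are at most $n+1$ runs, so $|U|\le(n+1)Z_g$. The second term of (14) therefore changes by at most $\alpha_mZ_g\|\Delta_b\|_p$.

For the first term, note that $\phi$ is nondecreasing and $1$-Lipschitz in $y$. Hence
$$\phi(x,|w_j|)-\phi(\bar x,|\bar w_j|)\le|\Delta_j|+\chi(|\bar w_j|),$$
where
$$\chi(y):=\phi(x,y)-\phi(\bar x,y)=\int_x^{\bar x}\Big(1-(1+y^p/s^p)^{-1/q}\Big)ds .$$
If $x\ge\bar x$, then $\chi\le0$. Suppose $x<\bar x$. The integrand is nondecreasing in $y$ and lies between $0$ and $\min\{1,y^p/s^p\}$. So $\chi$ is nondecreasing, $0\le\chi\le\bar x-x$, and
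$$\sum_{i\in b}\chi(|w_i|)\le\int_x^{\bar x}\frac{x^p}{s^p}\,ds\le\bar x-x\le\|\Delta_b\|_p .$$
Also, $\chi$ is $1$-Lipschitz, being a difference of two nondecreasing $1$-Lipschitz functions. Every $j$ in the run following $i$ has $|\bar w_j|\le|\bar w_i|$. Therefore
$$\sum_{j\in U}\chi(|\bar w_j|)\le N_0(\bar x-x)+\sum_{i\in V}N_i\big(\chi(|w_i|)+|\Delta_i|\big)\le Z_g\big(2\|\Delta_b\|_p+\|\Delta_b\|\big).$$

In both cases, (1) shows that (14) increases by at most $\sqrt\rho\,\big(\sum_{j\in U}|\Delta_j|+4Z_g\|\Delta_b\|\big)$ from $\bar w$ to $w$. By Cauchy–Schwarz, the sum over groups is at most $\sqrt\rho\,\big(\sqrt{K-|A|}+4Z(A)\big)\|\Delta\|$. Adding (13) proves (12).

**The second moment.** A run of length $N$ contains at least $N^2/2$ nonempty intervals of its list. So $Z(A)^2$ is at most twice the number of list intervals disjoint from $A$. The lists contain at most $K$ intervals of each length $s$. Hence
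$$\mathbb E\,Z(A)^2\le2K\sum_{s=1}^{K}\frac{\binom{K-s}{k}}{\binom Kk}=2K\,\frac{\binom K{k+1}}{\binom Kk}=\frac{2K(K-k)}{k+1}.\qquad∎$$

### E.2 The Energy Balance

Let $D_k=R_{k+1}-R_k$. Telescoping the definition of $E$ gives
$$E=J(0,K)+\sum_{k=0}^{K-1}\big[D_k(w^k)-D_k(w^0)\big].$$
Put $\bar E=\mathbb E\,E$, which is finite by Appendix C. By (6), $\mathbb E\|w^k-w^0\|^2\le8(\bar E+4\rho K)$.

Given the history through step $k$, the vector $w^k$ is fixed and the next move is uniform among the $K-k$ that remain. Apply Lemma E.1 with $\bar w=w^0$, and then Cauchy–Schwarz:
$$\mathbb E\big[D_k(w^k)-D_k(w^0)\big]\le\frac{4(1+\sqrt2)\sqrt{\rho K}}{\sqrt{(k+1)(K-k)}}\;\sqrt{8(\bar E+4\rho K)} .$$
Moreover,
$$\sum_{k=0}^{K-1}\frac1{\sqrt{(k+1)(K-k)}}\le\int_0^K\frac{dx}{\sqrt{x(K-x)}}=\pi .$$
It follows that $\bar E\le4\rho K+86\sqrt{\rho K(\bar E+4\rho K)}$, and so $\bar E\le87^2\rho K$. Now apply (5). ∎

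## F Proof of Theorem 3.4

**Part (i).** By (3) and Lemma A.1, $\|w^\star_{S_t}-w^\star_{S_s}\|^2\le8\rho(t-s)$. Pad the sequence to length $N=2^\nu<2K$. Every interval is a union of at most $2(\nu+1)$ nonoverlapping dyadic intervals, and nonoverlapping swings of one feature use distinct ones. Apply Cauchy–Schwarz to each swing and sum over features:
$$\eta^2\cdot(\text{swing count})\le2(\nu+1)\sum_{[s,t]\text{ dyadic}}\|w^\star_{S_t}-w^\star_{S_s}\|^2\le16(\nu+1)^2\rho N .$$

**Part (ii).** We construct a loss for which the witnesses respond only to the number of completed moves. We use the following case of Taylor, Hendrickx and Glineur [2017, Theorem 4]. Finitely many triples $(\zeta_i,G_i,H_i)$ are the points, gradients and values of a $1$-strongly convex function with $4$-Lipschitz gradient if and only if, for all $i,j$,
$$H_i-H_j-\langle G_j,\zeta_i-\zeta_j\rangle\ge\tfrac23\Big(\tfrac14\|G_i-G_j\|^2+\|\zeta_i-\zeta_j\|^2-\tfrac12\langle G_i-G_j,\zeta_i-\zeta_j\rangle\Big). \tag{15}$$

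Take the transition and coordinates of Lemma D.1, with $M$ and $\tau$ from (11). This time use $P=\lfloor(\sigma\tau/(6\eta))^2\rfloor\ge1$ copies of each row in $Q$. For $A\subseteq[K]$, define
$$a_A=\tfrac\sigma2\mathbf 1_A,\qquad o_A=\tfrac\sigma4\big(Q\mathbf 1_{[|A|]}\big)_+,$$
where $(\cdot)_+$ is the entrywise positive part, and set
$$\zeta_A=(a_A,o_A),\qquad G_A=(2a_A,0),\qquad H_A=\|a_A\|^2 .$$
For two sets $A,A'$, the left side of (15) is $\|a_A-a_{A'}\|^2$. The right side is $\frac23\big(\|a_A-a_{A'}\|^2+\|o_A-o_{A'}\|^2\big)$. The condition holds because
$$\|o_A-o_{A'}\|^2\le\tfrac{\sigma^2}{16}\big||A|-|A'|\big|\le\tfrac14\|a_A-a_{A'}\|^2 .$$

Let $H$ be the interpolating function, and take
$$f(w)=H(a,o)+\sum_j\Big(\tfrac12\|y^{(j)}\|^2-\langle z^-,x^{(j)}\rangle\Big)-\langle\mathbf 1,o\rangle .$$
Let $\hat w_A$ be the point with $(a,o)=\zeta_A$ and all $y^{(j)}=0$. At this point $-\nabla_of=\mathbf 1$, which is a subgradient of $\|\cdot\|_1$ at $o_A\ge0$. Also, $-\nabla_{x^{(j)}}f$ equals $z^+$ for $j\in A$ and $z^-$ otherwise.

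So $\hat w_\varnothing$ is the first optimum. For each $A$, the objective $F_{S_A}$ has a subgradient at $\hat w_A$ that tends to zero as $B\to\infty$. By strong convexity, for large $B$ we have $\|w^\star_{S_A}-\hat w_A\|\le\eta/2$ for all $A$.

Every order passes through a set of size $i$. There each witness of row $i$ has weight at least $\sigma\tau/(4\sqrt P)-\eta/2\ge\eta$, and it started at zero. This gives $nP\ge c\rho\eta^{-2}K\log^2K$ swings. ∎

## G Proof of Proposition 3.5

**Part (i).** Let $w(\theta)$ minimize the blend. The objectives at $\theta$ and $\theta'$ differ by a $|\theta-\theta'|\Lambda_{0,K}$-Lipschitz function. By strong convexity, $w(\cdot)$ is therefore $\Lambda_{0,K}$-Lipschitz. If feature $i$ has $s_i$ nonoverlapping swings, then
$$\eta^2s_i\le(\eta s_i)^2\le\Big(\int_0^1|\dot w_i|\Big)^2\le\int_0^1\dot w_i^2 .$$
Summing over $i$ gives $\eta^2\sum_is_i\le\Lambda_{0,K}^2\le8\rho K$.

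**Part (ii).** Use the transition of Lemma D.1. Along the diagonal, each witness keeps the penalty $|o_l|$. The penalty on $x^{(j)}$ is
$$(1-\theta)^2|x_m|+\big((1-\theta)(m-1)^{1/q}+\theta m^{1/q}\big)\,\|(x_{[m-1]},\theta x_m)\|_p .$$
Give each move its own base point, and consider the times $\theta_k$, where
$$\bar x^{(j)}=(1,\dots,1,\beta^{2(K-j)+2}),\qquad\theta_k=\beta^{-2(K-k)-1}.$$
At $\theta=0$, the penalty gradient at $\bar x^{(j)}$ is $z^-=(1,\dots,1)$. We have $\theta_k\bar x^{(j)}_m=\beta^{2(k-j)+1}$. As $\beta\to\infty$, the penalty gradient at $\bar x^{(j)}$ and time $\theta_k$ thus tends to $z^-$ if $j>k$, and to $z^+:=(0,\dots,0,1)$ if $j\le k$.

Build the loss (8) from these base points and these vectors $z^\pm$. Here $\sigma=\sqrt{m-1}$, and we take $\kappa=4$, $\varepsilon=\eta$, and $M$ from (11). The quantities $v$, $P$, $Q$ and $Y$ are defined as before, and again $P\ge1$ and $Y\ge5\eta$.

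The witnesses vanish at $\theta=0$. The penalties are uniformly Lipschitz, so the minimizer stays within a distance of $w^0$ that is independent of $B$ and $\theta$. Let $B\to\infty$ and then $\beta\to\infty$. Stationarity and (9) give $\xi\to\sigma\mathbf 1_{[i]}$ at time $\theta_i$. Hence $u_l\to Y$ for each witness $l$ of row $i$.

Optimality requires $\partial f/\partial o_l\ge-1$, which by (9) reads $2o_l\ge u_l-\eta$. For suitable $\beta$ and $B$, each of the $nP\ge c\,m\,\eta^{-2}K\log^2K$ witnesses therefore reaches a weight above $\eta$. ∎
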